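\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dz}[1]{\|#1\|_{\mathbb{Z}}}
\newcommand{\RSS}{\mathrm{RSS}}
\allowdisplaybreaks

\begin{document}

\title{Optimal period identification for nonstationary Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without noise, about $2T$ values of a sequence determine its integer period, if this
period is at most $T$. We find the number of observations that is needed in the
presence of noise. For a sequence of arbitrary shape, at distance $\Delta$ from all
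sequences with a shorter period, it is of order
$$ T+\Delta^{-2/3}\,T^{4/3}+\Delta^{-2}\sqrt{T\log T}. $$
The upper bound holds for periodic one-step contracting Markov chains, with an
estimator that knows neither $T$ nor $\Delta$. The lower bound matches it up to a
constant, already in Gaussian models. Thus, at a fixed signal strength, $n$
observations of a periodic autoregression identify periods up to order $n^{3/4}$ and
no further. Penalized least squares breaks down by $n^{2/3}$, whatever the
deterministic penalty. We also obtain the minimax rate $T/n+T^4/n^3$ for prediction
over an infinite horizon.
\end{abstract}

\section{Introduction}

Periodicity is one of the most common departures from stationarity, and the period is
often unknown. \cite{ADF} proved a Bernstein inequality for non-homogeneous
contracting Markov chains, and used it to select the period of an autoregression by
penalized empirical risk minimization. Their oracle inequality is informative even
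for periods close to $n/\log n$, where $n$ is the sample size. It controls the risk
averaged over the observed dates $1,\dots,n$.

Such a bound does not say that the selected period is the right one, and the
difference matters. A predictor with period $T-1$ may fit a $T$-periodic series very
well on the sample. If it is kept in use, it drifts out of phase. This raises the
question: how long can the period be, if it is to be identified from $n$ observations?

In this paper we answer this question up to constants. Say that a sequence with
minimal period $T$ has separation $\Delta$ if its root mean square distance to the
sequences with a shorter period is $\Delta$. With a unit noise level, the critical
value of $\Delta^2$ is
\begin{equation}\label{psi}
\psi(n,T)=\frac{\sqrt{T\log(eT)}}{n}+\frac{T^4}{n^3}.
\end{equation}
The first term is the price of detecting a pattern of unknown shape. The second is
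the price of telling $T$ from its neighbours, and it takes over near $T=n^{4/7}$. At
a fixed separation one needs $n$ of order $T^{4/3}$, that is, $T^{1/3}$ full cycles.
Penalized least squares does not reach this limit. We prove that it needs at least of
order $T^{3/2}$ observations, for every deterministic penalty and for every
data-driven nondecreasing one.

The plan is as follows. We end this introduction with a review of earlier work.
Section~\ref{sec:not} describes the chains. Section~\ref{sec:main} gives a weighted
Bernstein inequality, the estimator, and the upper bound, Theorem~\ref{thm:upper}.
Section~\ref{sec:ar} deals with periodic autoregressions: it contains the lower
bounds and the result on penalized least squares. All the proofs are in
Section~\ref{sec:proofs}.

\subsection{State of the art}

The noiseless problem is solved. By the theorem of \cite{FW}, two sequences with
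periods $p$ and $q$ that agree on $p+q-\gcd(p,q)$ consecutive dates are equal.
\cite{TV} obtain the exact minimal data length for integer period estimation.

With noise, an integer period is estimated by cross-validation in \cite{SHG} and by
penalized least squares in \cite{VL}, who prove consistency. In these asymptotic
results the periodic sequence is fixed. For periodic autoregressions, \cite{BD}
suggest cross-validation, \cite{ZGZW} use BIC, and \cite{ADF} give the risk bound
discussed above. We are not aware of an earlier determination of the number of noisy
observations needed as a function of $T$.

A larger literature deals with real-valued periods. The frequency of a sinusoid is
estimated at rate $n^{-3/2}$, see \cite{Wa,Ha}. Extensions to a function of unknown
shape, under smoothness assumptions, are in \cite{Go,HRR,GL,Ca}. Since
$1/(T-1)-1/T\approx T^{-2}$, the \emph{necessity} of the term $T^4/n^3$ is a
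restatement of this classical rate. Our main task is the converse, for a sequence
with no smoothness, whose energy may be spread in any way over $T$ harmonics, and
without losing a logarithm.

Several of our tools are borrowed. The martingale bounds for contracting chains come
from \cite{DF} and \cite{ADF}, and we combine them with an inequality of \cite{Pi}.
Separation rates of order $\sqrt{T}/n$, and the second moment method for proving
them, are classical in minimax testing \citep{IS,Ba}. Using one part of the sample to
choose a direction that is tested on another is as in \cite{KR}. Selecting the
smallest accepted model goes back to \cite{Le}. Thresholds that grow with the rank of
a coefficient are familiar from sparse estimation and from weighted union bounds.

\section{Notations}\label{sec:not}

Let $(\mathcal X,d)$ and $(\mathcal Y,d_{\mathcal Y})$ be complete separable metric
spaces. Let $(\varepsilon_t)_{t\ge1}$ be i.i.d.\ in $\mathcal Y$ and independent of
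$X_0$, and let $\F_t=\sigma(X_0,\varepsilon_1,\dots,\varepsilon_t)$. We consider the
chain
$$ X_t=F_t(X_{t-1},\varepsilon_t),\qquad t\ge1, $$
where $t\mapsto F_t$ is periodic. As in \cite{ADF}, we assume that for some
$\rho\in[0,1)$ and all $t,x,x',y,y'$,
\begin{equation}\label{contract}
\E\, d\big(F_t(x,\varepsilon_1),F_t(x',\varepsilon_1)\big)\le\rho\, d(x,x'),\qquad
d\big(F_t(x,y),F_t(x,y')\big)\le d_{\mathcal Y}(y,y').
\end{equation}
Put $G(y)=\E\, d_{\mathcal Y}(y,\varepsilon_1)$, assumed finite. Each transition
contracts the Wasserstein distance $W_1$. By the fixed point theorem there is a
unique periodic sequence $(\pi_t)_{t\ge0}$ of laws with a first moment such that the
$t$-th transition maps $\pi_{t-1}$ to $\pi_t$. Put
$\Phi_t(x)=\int d(x,x')\pi_t(dx')$. We assume that for some $M>0$,
\begin{equation}\label{moment}
\E\, G(\varepsilon_1)^k\le k!\,M^k,\qquad \E\,\Phi_0(X_0)^k\le k!\,M^k,\qquad k\ge1,
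\end{equation}
and we call $\sigma=M/(1-\rho)^2$ the noise level.

Let $(\HH,|\cdot|)$ be a real separable Hilbert space and let
$h:\mathcal X^2\to\HH$ satisfy $|h(x,y)-h(x',y')|\le d(x,x')+d(y,y')$. We observe
$$ Y_t=h(X_{t-1},X_t)=m_t+\xi_t,\quad 1\le t\le n,\qquad\text{where }
m_t=\int\E\, h\big(x,F_t(x,\varepsilon_1)\big)\pi_{t-1}(dx). $$
The sequence $m$ is periodic. Our target is its minimal period $T=T(m)$.

For a sequence $y$, let $\|y\|^2=\limsup_{N\to\infty}N^{-1}\sum_{t=1}^N|y_t|^2$. On
periodic sequences this norm comes from an inner product $\langle\cdot,\cdot\rangle$.
Let $\Delta_q(m)$ be the distance from $m$ to the $q$-periodic sequences. The
separation of $m$ is
$$ \Delta(m)=\min_{1\le q<T}\Delta_q(m),\qquad\text{with }\Delta(m)=\infty\text{ if }T=1. $$
Write $\ee(u)=\exp(2\pi\sqrt{-1}\,u)$ and $m_t=\sum_{j=0}^{T-1}c_j\ee(jt/T)$, with
$c_j$ in the complexification of $\HH$. Distinct frequencies are orthogonal, so
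\begin{equation}\label{parseval}
\Delta_q(m)^2=\sum_{j:\ T\nmid jq}|c_j|^2 .
\end{equation}
Finally, $(\theta^sy)_t=y_{t+s}$, and $\dz{u}$ is the distance from $u$ to
$\mathbb Z$. The letters $c,C$ denote positive constants that may change from line to
line. They are absolute, except in the results of Section~\ref{sec:ar} and their
proofs, where they may depend on $\rho$.

\section{Main results}\label{sec:main}

Conditions \eqref{contract} and \eqref{moment} are in force in this section.

\subsection{Main lemma: a weighted Bernstein inequality}

The dependence enters only through the following variant of Theorem 3.1
of~\cite{ADF}.

\begin{lemma}\label{lem:bern}
There is an absolute constant $C_0$ such that the following holds with
$\kappa=C_0\sigma$. Let $0\le s<n$. Let $W_{s+1},\dots,W_n$ be $\F_s$-measurable
linear maps from $\HH$ to a separable Hilbert space, with
$\sum_t\|W_t\|_{\rm op}^2\le v$ and $\max_t\|W_t\|_{\rm op}\le w$ for some constants
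$v,w$. Then, for any $x\ge1$,
$$ \PP\Big(\max_{s<u\le n}\Big|\sum_{t=s+1}^uW_t\xi_t\Big|>\kappa\big(\sqrt{vx}+wx\big)\Big)\le e^{-x}. $$
\end{lemma}

\subsection{The estimator}

Let $n\ge16$ and fix a confidence parameter $\lambda\in[1,n^{1/4}]$. For integers
$k,p\ge1$, set
$$ x_k=\lambda+3\log k,\qquad \gamma_k=32\kappa\sqrt{x_k/n},\qquad
\tau_p=\gamma_p\big(1+\sqrt{p\,x_p/n}\big). $$
For $1\le q\le n/16$, let $K_q=\lfloor n/(8q)\rfloor\ge2$ and $N_q=qK_q\in[n/12,n/8]$.
We use three linear operations:
$$ (D_qy)_t=y_t-\frac1{K_q}\sum_{l=0}^{K_q-1}y_{t+lq},\qquad
(A_qy)_r=\frac1{K_q}\sum_{l=0}^{K_q-1}y_{r+lq}\quad(1\le r\le q), $$
$$ \varphi_{q,b}(y)=\frac1{N_q}\sum_{t=1}^{N_q}y_t\,\ee(-bt/q)\quad(b\in\mathbb Z/q\mathbb Z). $$
The filter $D_q$ annihilates $q$-periodic sequences. The folded sequence $A_qy$ is
extended $q$-periodically. For $q<p\le n/16$, put
$$ U_{q,p}=A_pD_qY,\qquad U'_{q,p}=A_pD_q\theta^{3N_p}Y . $$
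The first uses the dates $t\le n/4\le 3N_p$, and the second the dates
$3N_p<t\le5n/8$. We also need a conservative rank of the frequency $b/q$:
$$ \nu_q(b)=\#\big\{b'\in\mathbb Z/q\mathbb Z:\ |\varphi_{q,b'}(Y)|\ge|\varphi_{q,b}(Y)|-2\gamma_q\big\}. $$

\begin{Defi}
A candidate $q\le n/16$ is rejected if, for some $p$ with $q<p\le n/16$, one of the
following holds.
\begin{enumerate}
\item (Energy test.) $\langle U_{q,p},U'_{q,p}\rangle>\tau_p\|U_{q,p}\|$.
\item (Drift test.) For some $0\le j<p$ with $p\nmid jq$,
$$ |\varphi_{p,j}(D_qY)|>\gamma_\ell,\qquad \ell=\nu_q(b)\,|jq-bp|\,\lceil p/q\rceil, $$
where $b$ is the integer nearest to $jq/p$ (ties are rounded down).
\end{enumerate}
Let $\hat T$ be the smallest candidate that is not rejected. Let
$\hat m=A_{\hat T}\theta^{\hat s}Y$, where $\hat s$ is the least multiple of $\hat T$
with $\hat s\ge5n/8$.
\end{Defi}

The largest candidate is never rejected, so $\hat T$ is well defined. The energy test
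discards the candidates that fit the sample badly. A wrong candidate $q$ can pass it
only if the harmonics $j/T$ that it misses lie, for the most part, very close to
fractions $b/q$. The drift test looks for the slow rotation of these harmonics. A
common threshold for all $(p,j)$ would cost a factor $\log T$. The threshold
$\gamma_\ell$ is low only when the frequency $b/q$ is prominent and $|jq-bp|$ is
small, and there are few such cases.

\subsection{Upper bound}

\begin{thm}\label{thm:upper}
Assume that $T\le n/16$. With probability at least $1-8e^{-\lambda}$,
\begin{equation}\label{upper1}
\hat T\le T,\qquad \Delta_{\hat T}(m)^2\le C\sigma^2\lambda\,\psi(n,T),
\end{equation}
and
\begin{equation}\label{upper2}
\|\hat m-m\|^2\le C\sigma^2\lambda\Big(\frac Tn+\frac{T^4}{n^3}\Big).
\end{equation}
In particular, on this event, $\hat T=T$ as soon as
$\Delta(m)^2>C\sigma^2\lambda\,\psi(n,T)$.
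\end{thm}

Note that \eqref{upper1} and \eqref{upper2} need no separation, and that the norm in
\eqref{upper2} is an average over the whole future. As $\sigma\to0$ only the condition
$n\ge16T$ remains, which is the Fine--Wilf bound up to a constant.

\begin{rem}
Like the penalty in \cite{ADF}, the thresholds require an upper bound on the noise
level. We have not tried to optimize the constants or the dependence on $\lambda$.
Optimality below refers to a fixed confidence level.
\end{rem}

\section{Application to periodic autoregressive models}\label{sec:ar}

\subsection{Context}

Let the $\varepsilon_t$ be standard Gaussian and let $a$ be a real periodic sequence.
We observe $X_1,\dots,X_n$ in one of two models:
\begin{align*}
\text{(AR)}\qquad &X_t=a_tX_{t-1}+\varepsilon_t,\quad X_0=0,\quad \sup_t|a_t|\le\rho,\\
\text{(S)}\qquad &X_t=a_t+\varepsilon_t .
\end{align*}
In (AR), $\rho\in(0,1)$ is known. This is the model simulated in \cite{ADF}. If a
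sequence $\alpha$ is used forever to predict $X_t$ by $\alpha_tX_{t-1}$, its long-run
excess quadratic risk lies between $\|\alpha-a\|^2$ and $\|\alpha-a\|^2/(1-\rho^2)$.
The signal model (S) allows us to treat strong signals as well.

\begin{cor}\label{cor:ar}
In both models, for $1\le\lambda\le n^{1/4}$, there are estimators $\hat T,\hat a$ with
the following property. If $T=T(a)\le n/16$, then with probability at least
$1-8e^{-\lambda}$,
$$ \hat T\le T,\qquad \Delta_{\hat T}(a)^2\le C\lambda\,\psi(n,T),\qquad
\|\hat a-a\|^2\le C\lambda\Big(\frac Tn+\frac{T^4}{n^3}\Big). $$
\end{cor}

\subsection{Optimal rates}

Let $\mathcal A(Q)$ be the set of admissible sequences with $T(a)\le Q$, and let
$\mathcal A(Q,\Delta)=\{a\in\mathcal A(Q):\Delta(a)\ge\Delta\}$. Put $B=1$ in model
(AR) and $B=\infty$ in model (S).

\begin{thm}\label{thm:lower}
There are $c>0$ and $Q_0$, depending only on $\rho$, such that for all $Q\ge Q_0$, all
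$n\ge1$ and all estimators $\tilde T,\tilde a$:
\begin{enumerate}
\item if $\Delta^2\le c\min\{B,\psi(n,Q)\}$, then
$\ \sup_{a\in\mathcal A(Q,\Delta)}\PP_a\big(\tilde T\ne T(a)\big)\ge1/4$;
\item $\displaystyle\sup_{a\in\mathcal A(Q)}\PP_a\Big(\|\tilde a-a\|^2\ge
c\min\Big\{B,\frac Qn+\frac{Q^4}{n^3}\Big\}\Big)\ge1/4$.
\end{enumerate}
\end{thm}

Let $n^*(Q,\Delta)$ be the least $n$ for which some estimator of the period has
maximal error probability less than $1/4$ over $\mathcal A(Q,\Delta)$.

\begin{cor}\label{cor:size}
For $Q\ge Q_0$, with any $\Delta>0$ in model {\rm (S)} and any $0<\Delta\le c$ in model
{\rm (AR)},
$$ n^*(Q,\Delta)\asymp Q+\frac{Q^{4/3}}{\Delta^{2/3}}+\frac{\sqrt{Q\log Q}}{\Delta^2}. $$
\end{cor}

For long-run prediction there are thus three regimes. Up to $Q=n^{2/3}$ the rate is
$Q/n$, as if the period were known. Between $n^{2/3}$ and $n^{3/4}$ it is $Q^4/n^3$.
From $n^{3/4}$ on no method is uniformly consistent, although the risk on the observed
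dates can still be made small.

\subsection{Period selection by penalized least squares}

In model (AR), let
$$ \RSS(k)=\min_{\alpha\ k\text{-periodic}}\ \sum_{t=1}^n(X_t-\alpha_tX_{t-1})^2,\qquad
\hat T_{\rm pen}\in\operatorname*{argmin}_{1\le k\le Q}\big[\RSS(k)+{\rm pen}(k)\big], $$
and let $\hat a_{\rm pen}$ be the fitted sequence. The first minimum may be taken with
or without the constraint $\sup_t|\alpha_t|\le\rho$. The penalty is either an arbitrary
deterministic function, or a function that depends on the data and is nondecreasing
in $k$. This covers AIC, BIC and, for the quadratic loss, the penalty $c\sqrt k$ of
\cite{ADF}, including its calibration by the slope heuristic.

\begin{thm}\label{thm:pen}
There are $c>0$ and $Q_0$, depending only on $\rho$, with the following property. Let
$Q\ge Q_0$ and $Q^{4/3}\le n\le Q^2/4$, and put $\Delta^2=c\min\{1,Q^{9/2}/n^3\}$. For
any penalty as above there is $a\in\mathcal A(Q,\Delta)$ such that
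$$ \PP_a\big(\hat T_{\rm pen}\ne T(a)\ \text{ and }\ \|\hat a_{\rm pen}-a\|\ge\Delta\big)\ge c . $$
\end{thm}

Take $Q=\lceil n^\beta\rceil$ with $2/3\le\beta<3/4$, and a small fixed $\Delta$. Then
penalized least squares misses the period with a probability bounded away from zero,
while the error probability of $\hat T$, with $\lambda$ of order $\log n$, tends to
zero uniformly on $\mathcal A(Q,\Delta)$. The reason is that two neighbouring periods
fit the noise in almost unrelated ways. The difference of their residual sums then
fluctuates by $\sqrt Q$, which hides a signal of size $\Delta^2n^3/Q^4$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
We use the following consequence of Theorem 3.3 in \cite{Pi}. Let $(S_u)$ be a
martingale in a separable Hilbert space, starting at $0$, whose increments satisfy
$\sum_t\E[|d_t|^k\mid\text{past}]\le\frac{k!}2V\Gamma^{k-2}$ for all $k\ge2$. Then
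$\PP(\max_u|S_u|\ge y)\le2\exp\{-y^2/(2V+2\Gamma y)\}$. By integration, the $L^r$
norm of $\max_u|S_u|$ is at most $C(\sqrt{Vr}+\Gamma r)$ for $r\ge1$.

For $u<t$ let $g_{u,t}(x)=\E[Y_t\mid X_u=x]$. Running two chains with the same
innovations shows that $g_{u,t}$ is $2\rho^{t-1-u}$-Lipschitz. Put
$d_{t,i}=\E[Y_t|\F_{t-i}]-\E[Y_t|\F_{t-i-1}]$. By the second part
of~\eqref{contract},
$$ |d_{t,i}|\le\beta_i\,G(\varepsilon_{t-i}),\qquad\text{where }\beta_0=1
\text{ and }\beta_i=2\rho^{i-1}\ (i\ge1). $$
Since $m_t=\int g_{s,t}\,d\pi_s$, we have for $t>s$
$$ \xi_t=\sum_{i=0}^{t-s-1}d_{t,i}+r_t,\qquad |r_t|\le2\rho^{t-1-s}\,\Phi_s(X_s). $$
For fixed $i$, $u\mapsto\sum_{s+i<t\le u}W_td_{t,i}$ is a martingale for
$(\F_{u-i})$. It satisfies the above condition with $V=2\beta_i^2M^2v$ and
$\Gamma=\beta_iMw$. Next, \eqref{contract} gives
$\Phi_t(X_t)\le G(\varepsilon_t)+\rho\,\Phi_{t-1}(X_{t-1})$, so the $L^r$ norm of
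$\Phi_s(X_s)$ is at most $CMr/(1-\rho)$. As $\sum_i\beta_i\le3/(1-\rho)$, the maximum
in the lemma has $L^r$ norm at most $C\sigma(\sqrt{vr}+wr)$. Markov's inequality with
$r=x$ ends the proof.
\end{proof}

The next lemma is deterministic. It describes the $T$-periodic sequences that look
$q$-periodic on the sample without being so.

\begin{lemma}\label{lem:geo}
Let $q<T\le n/16$. Put $R=\|D_qm\|$ and, for $0\le j<T$,
$$ k_j=T\dz{jq/T}\in\{0,1,2,\dots\},\qquad z_j=\min\{1,K_qk_j/T\}. $$
\begin{enumerate}
\item For all $j$, $|\varphi_{T,j}(D_qm)|\ge z_j|c_j|/14$. Hence
$\sum_jz_j^2|c_j|^2\le196R^2$.
\item If $\Delta_q(m)^2>6272R^2$, there is $j$ such that $k:=k_j\ge1$, $z_j\le1/4$ and
\begin{equation}\label{big}
|c_j|^2\ge\frac{\Delta_q(m)^2}{12k^{3/2}} .
\end{equation}
At most $13k^{3/2}$ indices $i$ satisfy $|c_i|\ge|c_j|$.
\item For this $j$, let $b$ be the integer nearest to $jq/T$. Then
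$|\varphi_{q,b}(m)|\ge0.9|c_j|-CRT/n$. At most $97k^{3/2}$ residues $b'$ satisfy
$|\varphi_{q,b'}(m)|\ge|c_j|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K=K_q$ and $N=N_q$. Note that $N\ge n/12\ge T$.

\emph{Point 1.} We have $\varphi_{T,j}(D_qm)=(1-f(jq/T))c_j$, where
$f(u)=K^{-1}\sum_{l=0}^{K-1}\ee(lu)$. It is enough to show that
$|1-f(u)|\ge\min(1,Ku)/14$ for $0\le u\le1/2$. If $Ku\le1/4$, the imaginary part of
$f(u)$ is at least $K^{-1}\sum_l4lu=2(K-1)u\ge Ku$. If $Ku\ge1$, then
$|f(u)|\le1/(2Ku)\le1/2$. On $[0,1/K]$ the function
$|f(u)|=K^{-1}\sum_l\cos((2l-K+1)\pi u)$ decreases. So for $1/4\le Ku\le1$,
$$ |f(u)|\le\frac{\sin(\pi/4)}{K\sin(\pi/(4K))}\le\cos(\pi/8)\le1-\frac1{14}. $$
The second claim follows by Parseval's identity.

\emph{Point 2.} Let $g=\gcd(q,T)$. Each $k_j$ is a multiple of $g$. The value $0$ is
taken $g$ times and any other value at most $2g$ times. Therefore
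$\sum_{k_j>0}k_j^{-3/2}\le2\zeta(3/2)<6$. By Point 1,
$\sum_{z_j>1/4}|c_j|^2\le3136R^2<\Delta_q(m)^2/2$. By \eqref{parseval}, the indices
with $0<z_j\le1/4$ carry at least half of $\Delta_q(m)^2$, and one of them must
satisfy \eqref{big}. The number of $i$ with $|c_i|\ge|c_j|$ is then at most
$g+12k^{3/2}$, and $g\le k$.

\emph{Point 3.} We have $\varphi_{q,b}(m)=\sum_ic_i\mathcal D(u_i)$, where
$u_i=i/T-b/q$ and $\mathcal D(u)=N^{-1}\sum_{t=1}^N\ee(tu)$ has modulus
$|\sin\pi Nu|/(N|\sin\pi u|)$. Since $|u_j|=z_j/N$,
$$ |\mathcal D(u_j)|\ge\frac{\sin\pi z_j}{\pi z_j}\ge0.9 . $$
For $i\ne j$, $|\sin\pi Nu_i|=|\sin(\pi Kk_i/T)|\le\pi z_i$. Also $|u_j|\le1/(2T)$, so
$|\sin\pi u_i|\ge2\dz{u_i}\ge\dz{(i-j)/T}$. By Cauchy--Schwarz and Point 1,
$$ \sum_{i\ne j}|c_i||\mathcal D(u_i)|\le\frac\pi N\Big(\sum_iz_i^2|c_i|^2\Big)^{1/2}
\Big(\frac{\pi^2T^2}3\Big)^{1/2}\le\frac{CRT}n. $$
For the last claim write $m=m^0+m^1$, where $m^0$ collects the $g$ harmonics with
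$k_i=0$. Then $\varphi_{q,b'}(m^0)\ne0$ for at most $g$ residues $b'$. The sequence
$m^1$ is $T$-periodic with norm $\Delta_q(m)$, and $N\ge T$, so for every $s\ge0$
\begin{equation}\label{window}
\frac1N\sum_{t=s+1}^{s+N}|m^1_t|^2\le2\Delta_q(m)^2 .
\end{equation}
Bessel's inequality gives $\sum_{b'}|\varphi_{q,b'}(m^1)|^2\le2\Delta_q(m)^2$. The
number of residues in question is at most
$g+8\Delta_q(m)^2/|c_j|^2\le97k^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\omega=\kappa^2\lambda$, so that $\gamma_1^2=1024\,\omega/n$. Write
$\psi=\psi_1+\psi_2$ for the two terms in \eqref{psi}. We use twice the following
fact. For an integer $b$ and $k\ge1$,
\begin{equation}\label{count}
\text{each of the congruences } bp\equiv k,\ bp\equiv-k\pmod T
\text{ has at most $k$ solutions $p$ mod $T$.}
\end{equation}
Indeed, if there is a solution, there are $\gcd(b,T)$ of them, and $\gcd(b,T)$
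divides $k$.

\medskip\noindent\emph{Step 1: three bounds on the noise.}
Let $q<p\le n/16$ and $s\in\{0,3N_p\}$. Let $u$ be an $\F_s$-measurable $p$-periodic
sequence with $\|u\|\le1$. The linear form $y\mapsto\langle u,A_py\rangle$ has weights
$u_t/N_p$, $t\le N_p$. Their squares sum to at most $1/N_p$ and their maximum is at
most $\sqrt p/N_p$. The filter $D_q$ is the identity minus an average of shifts, so
composing with it at most doubles the $\ell^2$ and $\ell^\infty$ norms of the weights.
Lemma~\ref{lem:bern} with $v=48/n$ and $w=24\sqrt p/n$ gives
\begin{equation}\label{N1}
\PP\big(|\langle u,A_pD_q\theta^s\xi\rangle|>\tau_p\big)\le e^{-\lambda}p^{-3}.
\end{equation}
For $1\le k\le(n/16)^2$ we have $x_k\le n$. The same argument with $v=48/n$ and
$w=24/n$ gives, for all $p,q\le n/16$ and all $j$,
\begin{equation}\label{N2}
\PP\big(|\varphi_{p,j}(\xi)|>\gamma_k\big)\le e^{-\lambda}k^{-3},\qquad
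\PP\big(|\varphi_{p,j}(D_q\xi)|>\gamma_k\big)\le e^{-\lambda}k^{-3}.
\end{equation}
In particular, outside an event of probability $e^{-\lambda}$,
\begin{equation}\label{allF}
|\varphi_{q,b}(\xi)|\le\gamma_T\qquad\text{for all $q\le T$ and all $b$.}
\end{equation}
Finally, let $W_t$ embed $\HH$ as the coordinate $t\bmod T$ of $\HH^T$. By
Lemma~\ref{lem:bern}, outside an event of probability $e^{-\lambda}$, all the partial
sums of $W_t\xi_t$ have norm at most $2\kappa\sqrt{n\lambda}$. Then, for
$0\le s\le n-N_T$,
$$ \|A_T\theta^s\xi\|=\frac{\sqrt T}{N_T}\Big|\sum_{t=s+1}^{s+N_T}W_t\xi_t\Big|
\le48\kappa\sqrt{T\lambda/n}, $$
and therefore
\begin{equation}\label{N3}
\|A_TD_q\xi\|\le3\sqrt T\,\gamma_1\qquad\text{for all }q<T .
\end{equation}
We work from now on under \eqref{allF} and \eqref{N3}.

\medskip\noindent\emph{Step 2: the true period is not rejected.}
We have $D_TY=D_T\xi$. Apply \eqref{N1} with $s=3N_p$ and $u=U_{T,p}/\|U_{T,p}\|$
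(and $u=0$ if $U_{T,p}=0$). The energy test rejects $T$ with probability at most
$e^{-\lambda}\sum_{p\ge2}p^{-3}\le e^{-\lambda}$.

Order the $|c_b|$ decreasingly, breaking ties in a fixed way, and let
$r(b)\in\{1,\dots,T\}$ be the rank of $b$. Since $\varphi_{T,b}(m)=c_b$, \eqref{allF}
implies $\nu_T(b)\ge r(b)$. So a rejection by the drift test requires
$|\varphi_{p,j}(D_T\xi)|>\gamma_{rkl}$ for some $(p,j)$, where
$$ r=r(b),\qquad k=|jT-bp|\ge1,\qquad l=\lceil p/T\rceil\ge2 $$
are deterministic functions of $(p,j)$, and $rkl\le p^2$. Fix $(r,k,l)$. Then $b$ is
fixed modulo $T$, $p$ lies in a given interval of $T$ integers, and
$jT-bp=\pm k$. By \eqref{count} there are at most $2k$ choices of $p$ and of the sign,
and each of them determines $j$ modulo $p$. By \eqref{N2}, the probability of a
rejection is at most
$$ e^{-\lambda}\sum_{r\ge1}\sum_{k\ge1}\sum_{l\ge2}\frac{2k}{(rkl)^3}
=2\zeta(3)\zeta(2)(\zeta(3)-1)\,e^{-\lambda}\le e^{-\lambda}. $$
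Outside these two events, $\hat T\le T$.

\medskip\noindent\emph{Step 3: the candidates that pass the energy test.}
Let $q<T$, $\mu=D_qm$ and $R=\|\mu\|$. Then $U=U_{q,T}=\mu+\eta$ and
$U'=U'_{q,T}=\mu+\eta'$, with $\eta=A_TD_q\xi$ and $\eta'=A_TD_q\theta^{3N_T}\xi$. By
\eqref{N1}, outside an event of probability $2(T-1)T^{-3}e^{-\lambda}\le e^{-\lambda}$,
we have for all $q<T$
$$ |\langle\mu,\eta\rangle|\le\tau_TR,\qquad|\langle U,\eta'\rangle|\le\tau_T\|U\| . $$
Now $\langle U,U'\rangle=R^2+\langle\mu,\eta\rangle+\langle U,\eta'\rangle$. If $q$ is
not rejected, this and \eqref{N3} give
$$ R^2\le\tau_TR+2\tau_T\|U\|\le3\tau_TR+6\sqrt T\,\tau_T\gamma_1, $$
whence $R^2\le9\tau_T^2+12\sqrt T\,\tau_T\gamma_1$. We have
$\gamma_T^2\le3\gamma_1^2\log(eT)$ and $Tx_T/n\le CT/n^{3/4}=C\psi_2^{1/4}$. It follows
that $R^2\le C\omega\psi_1(1+\psi_2)$. Since $n\ge16T$ implies $\psi_1\le T^{-1/4}$, we
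obtain
\begin{equation}\label{pass}
\|D_qm\|^2\le C_1\,\omega\big(\psi_1+T^{-1/4}\psi_2\big)
\end{equation}
for an absolute constant $C_1$.

\medskip\noindent\emph{Step 4: the drift test rejects the remaining bad candidates.}
Let $\Lambda\ge6272C_1$ be a large absolute constant. Call $q<T$ \emph{bad} if it
satisfies \eqref{pass} and $\Delta_q(m)^2>\Lambda\omega\psi$. The set of bad candidates
is deterministic. To each of them Lemma~\ref{lem:geo} attaches $j=j(q)$, $k=k(q)$ and
$b=b(q)$.

We first count the bad $q$ with a given $k$. By Point 2, $r(j)\le13k^{3/2}$. For each
such $j$ we have $jq\equiv\pm k\pmod T$, which by \eqref{count} leaves at most $2k$
values of $q$. So there are at most $26k^{5/2}$ such candidates. As $3k^2\le T^2$,
\eqref{N2} shows that
\begin{equation}\label{drift}
|\varphi_{T,j(q)}(D_q\xi)|\le\gamma_{3k(q)^2}\qquad\text{for all bad }q,
\end{equation}
outside an event of probability
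$e^{-\lambda}\sum_k26k^{5/2}(3k^2)^{-3}\le2e^{-\lambda}$.

Fix a bad $q$. We claim that
\begin{equation}\label{rank}
\log\nu_q(b)\le C\sqrt k .
\end{equation}
If $k\ge\log^2(eT)$ this follows from $\nu_q(b)\le T$. Otherwise \eqref{big} gives
$$ |c_j|^2\ge\frac{\Lambda\omega\psi}{12\log^3(eT)}\ge c\,\Lambda\,\omega T^{-1/4}\psi . $$
On the other hand $\gamma_T^2\le C\omega T^{-1/4}\psi$. Moreover $\psi_1\le1$ and
$T^2/n^2\le T^{-1/4}\sqrt{\psi_1\psi_2}$, so \eqref{pass} yields
$(RT/n)^2\le2C_1\omega T^{-1/4}\psi$. Thus, if $\Lambda$ is large enough, Point 3 gives
$|\varphi_{q,b}(m)|-4\gamma_T\ge|c_j|/2$. By \eqref{allF} and $\gamma_q\le\gamma_T$,
every $b'$ counted in $\nu_q(b)$ then satisfies $|\varphi_{q,b'}(m)|\ge|c_j|/2$. Hence
$\nu_q(b)\le97k^{3/2}$, which proves \eqref{rank}.

Consider the drift test of $q$ at $(p,j)=(T,j(q))$. Here
$\ell=\nu_q(b)\,k\lceil T/q\rceil$, and \eqref{rank} gives
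$$ (\gamma_\ell+\gamma_{3k^2})^2\le C\,\frac\omega n\sqrt k\,\frac Tq, $$
where $C$ does not depend on $\Lambda$. Since $z_j=N_qk/(qT)\ge nk/(12qT)$, Point 1
and \eqref{big} give
$$ |\varphi_{T,j}(D_qm)|^2\ge\frac1{196}\cdot\frac{n^2k^2}{144q^2T^2}\cdot
\frac{\Lambda\omega T^4}{12n^3k^{3/2}}
=c\,\Lambda\,\frac\omega n\sqrt k\,\Big(\frac Tq\Big)^2 . $$
For $\Lambda$ large enough, \eqref{drift} now implies
$|\varphi_{T,j}(D_qY)|>\gamma_\ell$, and $q$ is rejected.

So either $\hat T=T$, or $\hat T<T$ satisfies \eqref{pass} and is not bad. In both
cases $\Delta_{\hat T}(m)^2\le\Lambda\omega\psi$, which is \eqref{upper1}.

\medskip\noindent\emph{Step 5: estimation of $m$.}
Split $m=m^0+m^1$ as in the proof of Lemma~\ref{lem:geo}, with $q=\hat T$ (and $m^1=0$
if $\hat T=T$). Then
$$ \hat m-m=A_{\hat T}\theta^{\hat s}m^1-m^1+A_{\hat T}\theta^{\hat s}\xi . $$
By Jensen's inequality and \eqref{window}, the first two terms contribute at most
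$3\Delta_{\hat T}(m)$ to the norm. Both $\hat T$ and $\hat s$ are
$\F_{\lfloor5n/8\rfloor}$-measurable, and $\hat s+N_{\hat T}\le n$. Apply
Lemma~\ref{lem:bern} with $s=\lfloor5n/8\rfloor$, where $W_t$ embeds $\HH$ as the
coordinate $t\bmod\hat T$ of $\HH^n$ if $\hat s<t\le\hat s+N_{\hat T}$, and $W_t=0$
otherwise. Outside an event of probability $e^{-\lambda}$ we get
$\|A_{\hat T}\theta^{\hat s}\xi\|\le24\kappa(\hat T\lambda/n)^{1/2}$. Since
$\hat T\le T$ and $\psi_1\le T/n$, \eqref{upper2} follows.

The events excluded in the five steps have total probability at most
$(2+2+1+2+1)e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ar}]
In model (S), take $h(x,y)=y$, so that $m=a$. The variable $X_0$ plays no role and may
be given the law $\pi_0$.

In model (AR), $\pi_t=\mathcal N(0,v_t)$, where $v$ is the periodic solution of
$v_t=a_t^2v_{t-1}+1$. We have $1\le v_t\le1/(1-\rho^2)$, and \eqref{moment} holds with
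$M$ depending only on $\rho$. Take $h(x,y)=(|x|,|y+x|,|y-x|)/\sqrt3$. Then
$$ m_t=\sqrt{\frac2{3\pi}}\Big(\sqrt{v_{t-1}},\ \sqrt{1+(1+a_t)^2v_{t-1}},\
\sqrt{1+(1-a_t)^2v_{t-1}}\Big). $$
These vectors lie in a compact box of $(0,\infty)^3$ that depends only on $\rho$, and
$a_t=\Psi(m_t)$ with $\Psi(u)=(u_2^2-u_3^2)/(4u_1^2)$. Extend $\Psi$ to a
$C$-Lipschitz function on $\mathbb R^3$ by projecting on the box first. Then
$T(m)=T(a)$ and $\Delta_q(a)\le C\Delta_q(m)$. With $\hat a_t=\Psi(\hat m_t)$ we also
have $\|\hat a-a\|\le C\|\hat m-m\|$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It is enough to treat the terms of each rate separately. In both models, the
Kullback--Leibler divergence satisfies
\begin{equation}\label{KL}
{\rm KL}(\PP_a,\PP_{a'})\le C\sum_{t=1}^n(a_t-a'_t)^2 .
\end{equation}

\noindent\emph{The term $Q^4/n^3$.} Let $a_t=\delta\cos(2\pi t/Q)$ and
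$a'_t=\delta\cos(2\pi t/(Q-1))$. Their minimal periods are $Q$ and $Q-1$. By
\eqref{parseval}, $\Delta(a)^2=\Delta(a')^2=\delta^2/2$, and $\|a-a'\|=\delta$. For
$t\le n$ we have $|a_t-a'_t|\le4\pi\delta n/Q^2$. With
$\delta^2=c\min\{B,Q^4/n^3\}$ and $c$ small, both sequences are admissible and the
divergence is at most $1/2$. By Pinsker's inequality, any test errs with probability at
least $1/4$ under one of them. This gives the term in both statements.

\medskip\noindent\emph{The term $Q/n$.} By the Varshamov--Gilbert bound, there are at
least $2^{Q/8}$ sequences of period $Q$ with values $\pm\delta$ and mutual squared
distances at least $\delta^2/2$. Their divergences are at most $Cn\delta^2$ by
\eqref{KL}. Fano's inequality with $\delta^2=c\min\{B,Q/n\}$ gives the claim.

\medskip\noindent\emph{The term $\sqrt{Q\log(eQ)}/n$.} We may assume $n\ge Q^{4/3}$,
since otherwise $Q^4/n^3$ is larger. Put $\delta^2=\sqrt{Q\log(eQ)}/(4n)$. Below,
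$o(1)$ refers to $Q\to\infty$, uniformly in $n\ge Q^{4/3}$. We have $\delta=o(1)$ and
$n\delta^4=o(1)$.

Let $L_a=d\PP_a/d\PP_0$. For $a,a'$ with values $\pm\delta$ and $\delta\le1/4$, we
claim that
\begin{equation}\label{LL}
\E_0[L_aL_{a'}]\le\exp\Big(\sum_{t\in I}a_ta'_t+19n\delta^4\Big),
\end{equation}
with $I=\{1,\dots,n\}$ in model (S) and $I=\{2,\dots,n\}$ in model (AR). In model (S)
the left-hand side equals $\exp(\sum_Ia_ta'_t)$. In model (AR) it equals
$\E_{a+a'}\exp(\sum_ta_ta'_tX_{t-1}^2)$. Integrating $X_n,\dots,X_1$ in turn gives
$\prod_{t=1}^n(1-2\vartheta_t)^{-1/2}$, where
$$ \vartheta_n=0,\qquad
\vartheta_{t-1}=a_ta'_t+\frac{(a_t+a'_t)^2\,\vartheta_t}{1-2\vartheta_t}. $$
By induction $|\vartheta_t|\le2\delta^2$ and $|\vartheta_{t-1}-a_ta'_t|\le11\delta^4$.
As $-\frac12\log(1-2\vartheta)\le\vartheta+2\vartheta^2$ for $|\vartheta|\le1/8$, we
get \eqref{LL}.

Split the primes of $(Q/2,Q]$ into two sets $\mathcal Q_1,\mathcal Q_2$, each of size
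at least $cQ/\log Q$. Under the $i$-th prior, $p$ is uniform in $\mathcal Q_i$ and
$a_t=\delta s_{t\bmod p}$, where $s$ is a vector of $p$ independent random signs. With
prior probability at least $1-4/Q$, the squared mean of the signs is at most $1/2$. As
$p$ is prime, we then have $T(a)=p$ and $\Delta(a)^2\ge\delta^2/2$.

Take two independent draws $(p,s)$ and $(p',s')$ from the same prior. Then
$\sum_Ia_ta'_t=\delta^2s^\top Hs'$, where $H_{rr'}$ counts the $t\in I$ with
$t\equiv r\pmod p$ and $t\equiv r'\pmod{p'}$. If $p=p'$, $H$ is diagonal with entries
at most $2n/p$, and
$$ \E\exp(\delta^2s^\top Hs')\le\exp(2\delta^4n^2/p)\le(eQ)^{1/4}. $$
If $p\ne p'$, the entries of $H$ are at most $1+4n/Q^2$ and sum to at most $n$. So
$\delta^4\|H\|_F^2\le n\delta^4+4n^2\delta^4/Q^2=o(1)$. Since
$\cosh u\le e^{u^2/2}$, replacing $s$ and then $s'$ by standard Gaussian vectors
increases the expectation. Therefore
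$$ \E\exp(\delta^2s^\top Hs')\le\det({\rm Id}-\delta^4HH^\top)^{-1/2}=1+o(1). $$
By \eqref{LL}, the likelihood ratio of each mixture has second moment at most
$(1+o(1))(1+(eQ)^{1/4}/|\mathcal Q_i|)=1+o(1)$ under $\PP_0$. Both mixtures are thus
within $o(1)$ of $\PP_0$ in total variation. As $\mathcal Q_1$ and $\mathcal Q_2$ are
disjoint, $\tilde T\ne p$ with probability at least $1/2-o(1)$ under one of them. The
same bound holds for the supremum over $\mathcal A(Q,\delta/\sqrt2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
The upper bound is Corollary~\ref{cor:ar} with $\lambda=4$. The last two terms of the
lower bound come from Theorem~\ref{thm:lower}. In model (AR) they dominate $Q$. In
model (S), take large multiples of the indicators of $Q\mathbb Z$ and of
$(Q-1)\mathbb Z$. They belong to $\mathcal A(Q,\Delta)$ and agree for $t\le Q-2$, so
$n^*\ge Q-1$.
\end{proof}

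\begin{proof}[Proof of Theorem~\ref{thm:pen}]
Let $q$ be the largest even integer not exceeding $Q$, and $p=q-2$. For large $Q$ we
have $n\le pq/2={\rm lcm}(p,q)$. For $k\in\{p,q\}$, let
$$ a^{(k)}_t=\delta\cos(2\pi t/k)\,\mathbf 1_{\{t\text{ even}\}},\qquad
\delta^2=c_0\min\{1,Q^{9/2}/n^3\}, $$
where $c_0\le\rho^2/4$ is chosen below. This sequence has Fourier coefficients
$\delta/4$ at $\pm1/k$. So its minimal period is $k$ and
$\Delta(a^{(k)})^2\ge\delta^2/8$. Let $k'$ be the other element of $\{p,q\}$. We show
that, for both values of $k$,
\begin{equation}\label{goal}
\PP_{a^{(k)}}\big(\RSS(k')<\RSS(k)\big)\ge c .
\end{equation}
This is enough. For a deterministic penalty choose $k$ with
${\rm pen}(k)\ge{\rm pen}(k')$, and for a nondecreasing one choose $k=q$. On the event
in \eqref{goal}, $\hat T_{\rm pen}\ne k$. As $k>Q/2$, $\hat T_{\rm pen}$ is not a
multiple of $k$, and $\|\hat a_{\rm pen}-a^{(k)}\|^2\ge\delta^2/8$ by \eqref{parseval}.
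We first consider least squares without constraint.

\medskip\noindent\emph{Step 1: residue classes.}
Under $a^{(k)}$, $X_t=\varepsilon_t$ for odd $t$ and
$X_t=a^{(k)}_t\varepsilon_{t-1}+\varepsilon_t$ for even $t$. Let $l\in\{p,q\}$. For
$1\le r\le l$, let $J_{l,r}=\{1\le t\le n:t\equiv r\pmod l\}$, and put
$$ V_{l,r}=\sum_{t\in J_{l,r}}X_{t-1}^2,\qquad u_t=\frac{X_{t-1}}{\sqrt{V_{l,r}}}\ \
(t\in J_{l,r}),\qquad Z_{l,r}=\sum_{t\in J_{l,r}}u_t\varepsilon_t . $$
The regressors $X_{t-1}$ of class $r$ depend only on the innovations of the classes
$r-1$ and $r-2$ modulo $l$, and only on class $r-1$ if $r$ is even. So they are
independent of the innovations of class $r$. For $r\ge2$, they are determined by the
classes $1,\dots,r-1$. Revealing the classes in order shows that
$Z_{l,2},\dots,Z_{l,l}$ are i.i.d.\ $\mathcal N(0,1)$. The variable $Z_{l,1}$ is
$\mathcal N(0,1)$ too. Hence $S_l=\sum_rZ_{l,r}^2$ satisfies
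\begin{equation}\label{Smom}
\E S_l=l,\qquad{\rm Var}(S_l)=(2+o(1))Q,\qquad\E(S_l-l)^4\le CQ^2 .
\end{equation}
Within a class, the regressors other than $X_0$ are independent centered Gaussian
variables with variances in $[1,2]$. There are at least $n/Q-2$ of them, and
$n/Q\ge Q^{1/3}$. The negative moments of the $\chi^2$ law therefore give
\begin{equation}\label{neg}
\E u_t^4\le C(Q/n)^2,\qquad\E V_{l,r}^{-4}\le C(Q/n)^4 .
\end{equation}

\noindent\emph{Step 2: $S_p$ and $S_q$ are almost uncorrelated.}
The variable $Z_{l,r}$ is a function of the innovations in three classes modulo $l$.
Let $J$ be the set of dates common to the three classes of $Z_{p,r}$ and to the three
classes of $Z_{q,r'}$. Since $n\le{\rm lcm}(p,q)$, we have $|J|\le9$. Also, $J$ is
nonempty for at most $9n$ pairs $(r,r')$. Given
$\varepsilon_J=(\varepsilon_t)_{t\in J}$ the two variables are independent, so
$$ {\rm Cov}(Z_{p,r}^2,Z_{q,r'}^2)
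=\E\Big[\E[Z_{p,r}^2-1\mid\varepsilon_J]\ \E[Z_{q,r'}^2-1\mid\varepsilon_J]\Big]. $$
Let $J'=J\cap J_{p,r}$. Given $\varepsilon_J$ and all the innovations outside
$J_{p,r}$, the mean of $Z_{p,r}^2-1$ is
$(\sum_{J'}u_t\varepsilon_t)^2-\sum_{J'}u_t^2$. Its second moment is
$2\E(\sum_{J'}u_t^2)^2\le C(Q/n)^2$, by \eqref{neg}. The same holds for $q$. By the
Jensen and Cauchy--Schwarz inequalities,
$$ |{\rm Cov}(S_p,S_q)|\le Cn(Q/n)^2\le CQ^{2/3}. $$
With \eqref{Smom}, the centered variable $W=(S_k-k)-(S_{k'}-k')$ has $\E W^2\ge3Q$ and
$\E W^4\le CQ^2$ for large $Q$. By H\"older's inequality its negative part has mean
$\frac12\E|W|\ge c\sqrt Q$. The Paley--Zygmund inequality provides absolute constants
$c_1,c_2>0$ such that
\begin{equation}\label{PZ}
\PP\big(W\le-c_1\sqrt Q\big)\ge3c_2 .
\end{equation}

\noindent\emph{Step 3: the signal is too small.}
Let $\Pi_l$ be the orthogonal projection of $\mathbb R^n$ onto the vectors
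$(\alpha_tX_{t-1})_t$ with $\alpha$ $l$-periodic, so that $S_l=|\Pi_l\varepsilon|^2$.
Let $f=({\rm Id}-\Pi_{k'})\big((a^{(k)}_t-a^{(k')}_t)X_{t-1}\big)_t$. Then
$$ \RSS(k')-\RSS(k)=W+(k-k')+2\sum_tf_t\varepsilon_t+|f|^2 . $$
Since $|a^{(k)}_t-a^{(k')}_t|\le C\delta n/Q^2$ for $t\le n$, we have
$\E|f|^2\le C\delta^2n^3/Q^4\le Cc_0\sqrt Q$. The restriction of $f$ to $J_{k',r}$ is
a function of the regressors of this class. By Step 1, the sums
$\sum_{t\in J_{k',r}}f_t\varepsilon_t$ are martingale differences for $r\ge2$, and for
each $r\ge1$ their second moment is $\E\sum_{J_{k',r}}f_t^2$. Hence
$\E(\sum_tf_t\varepsilon_t)^2\le2\E|f|^2$. For $c_0$ small and $Q$ large, Markov's
inequality gives
$$ \PP\Big(2+2\Big|\sum_tf_t\varepsilon_t\Big|+|f|^2\ge c_1\sqrt Q\Big)\le c_2 . $$
With \eqref{PZ}, the probability in \eqref{goal} is at least $2c_2$.

Finally, impose the constraint $\sup_t|\alpha_t|\le\rho$. This can only increase
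$\RSS(k)$. It leaves $\RSS(k')$ unchanged if the unconstrained coefficients for the
period $k'$ lie in $[-\rho,\rho]$. The $r$-th one has modulus at most
$\delta+|Z_{k',r}|V_{k',r}^{-1/2}$, where $\delta\le\rho/2$ and $Z_{k',r}$ is
independent of $V_{k',r}$. By \eqref{neg} and Markov's inequality of order 8, one of
them leaves $[-\rho,\rho]$ with probability at most $CQ(Q/n)^4\le CQ^{-1/3}$. So
\eqref{goal} holds with $c_2$ for large $Q$.
\end{proof}

\end{document}
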